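# Asymptotically Sharp Speed Limits for Nonovershooting Companion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandermonde simplexes give explicit convex bounds on the motion of linear companion systems whose characteristic roots are real and negative. We determine, in the limit of high order $n$, how much speed the restriction to real roots costs, and we show that the bound can be kept without paying this cost. Consider an $n$th-order integrator that moves a unit distance from rest, with input bounded by one, and stays between its start and its goal. Its least settling time to a fixed position tolerance, over all inputs, is $(2/\pi+o(1))n$. Linear feedback with real roots needs $(1-o(1))n$. The least relative rise time of a stable monotone companion system is of order $n^{-2/3}$, against $n^{-1/2}$ for real roots, and the lower bound extends to all stable monotone minimum-phase systems. For all sufficiently large $n$, one explicit linear controller with complex roots attains both limits and obeys the Vandermonde simplex bound from every initial state. The construction rests on a positivity criterion valid in every order: any stable all-pole filter with nonincreasing magnitude response becomes monotone after an arbitrarily small left shift of its poles and the addition of two suitable real poles.

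## I. Introduction

Safe robot motion calls for controllers that are both fast and easy to predict. Feedback linearization reduces many robots to a chain of integrators $x^{(n)}=u$, and linear state feedback turns this chain into a companion system
$$p(\mathrm d/\mathrm dt)\,x=0,\qquad x\in\mathbb R^d,\tag{1}$$
where $p$ is a real monic polynomial of degree $n$. Arslan and İşleyen [1] showed that if the roots of $p$ are real and negative, then every trajectory stays in the *Vandermonde simplex*
$$x(t)\in\operatorname{conv}\Big(\sum_{k=0}^{l-1}\frac{\kappa_{k,q}}{\kappa_{0,q}}\,x^{(k)}(0)\ \Big|\ l=0,\dots,n\Big),\qquad t\ge0.\tag{2}$$
Here $\kappa_{k,q}$ is the coefficient of $s^k$ in the polynomial $q$ obtained by deleting one copy of the rightmost root of $p$. Such bounds make collision checking inexpensive in feedback motion planning [2].

In this paper, we ask how fast a motion without overshoot can be, and whether the fastest motion can still be certified by (2). We answer both questions as $n\to\infty$.

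### A. Motivation and Related Literature

*1) Monotone Responses:* The question of which poles give a nonnegative impulse response goes back to Lukacs and Szász [3] and Zemanian [4]. Recent work gives tractable sufficient conditions [5] and limits on the decay rate imposed by plant zeros [6]. For special families, it is known that enough integrations make an oscillating response positive [7]. We show that two integrations suffice for every stable all-pole filter with nonincreasing magnitude response, regardless of its order.

*2) Rise Time and Delay:* Elmore [8] measured delay and rise time by the mean and spread of the impulse response. For a cascade of $n$ real poles, the ratio of standard deviation to mean is at least $n^{-1/2}$. Aldous and Shepp [9] proved the same bound for all phase-type distributions of order $n$. Transfer functions with unrestricted zeros can do better [10], [11], but companion systems have no zeros. We show that their exponent is $2/3$. Similar scalings, caused by third-order dispersion, have been reported for optical delay lines [12] and spin-chain clocks [13]. Those models do not require the response amplitude to keep one sign.

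*3) Fundamental Limits:* Our lower bounds use two classical tools: Bode's gain–phase relation [14], and the half-plane estimates behind Carleman's theory of quasianalytic functions [15]. The harder task is to meet these bounds with a linear controller that satisfies (2).

### B. Contributions and Organization of the Paper

We contribute

i) a criterion for monotone companion motion with complex roots, valid in every order,

ii) an extension of Vandermonde simplexes to a class of high-order systems in which almost all roots may be complex,

iii) matching asymptotic upper and lower bounds on settling time and relative rise time.

A *unit move* is a scalar motion $x^{(n)}=u$ that starts at rest from $x(0)=1$. It is *admissible* if $|u(t)|\le1$ and $0\le x(t)\le1$ for all $t\ge0$. It is *monotone* if $x$ is nonincreasing. Its settling time and, in the monotone case, its relative 10–90% rise time are
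$$T_\varepsilon:=\inf\{T\ge0: |x(t)|\le\varepsilon\ \text{ for all } t\ge T\},\qquad R:=\frac{T_{0.1}-T_{0.9}}{T_{0.1}}.$$

**Theorem 1** *(Speed Limits for Nonovershooting Companion Systems)* Fix $\varepsilon\in(0,1/2]$. Implied constants depend only on $\varepsilon$.

i) *(Limits)* Every admissible unit move, whatever input generates it, has
$$T_\varepsilon\ge \tfrac2\pi n-O(n^{1/3}\log n).$$
Every stable companion system with a monotone unit move has $R\ge\frac1{40}n^{-2/3}$.

ii) *(Real roots)* A companion system with real negative roots has $R\ge\frac15n^{-1/2}$. If its unit move is admissible, then $T_\varepsilon\ge n-2\sqrt n$.

iii) *(Attainment)* For all sufficiently large $n$, there is an explicit stable companion system whose unit move is admissible and monotone, with
$$T_\varepsilon\le\tfrac2\pi n+O(n^{2/3}),\qquad R=O(n^{-2/3}).$$
Its rightmost root is real, its Vandermonde basis functions are all nonnegative, and (2) holds for every initial state in every dimension $d$.

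*Proof.* See Appendix I-A. ∎

Thus linear feedback is asymptotically time-optimal for this task, while real roots lose a factor $\pi/2$. The tolerance concerns position only, and the input bound concerns the unit move only. Our proof of part iii) works for $n\ge10^8$, a threshold we have not optimized. That part describes the high-order limit and is not a tuning rule for low orders.

Section II recalls the Vandermonde basis. Section III gives the positivity criterion. Section IV extends the simplex bound to complex roots. Section V establishes the speed limits, and Section VI concludes.

## II. Linear Companion Systems

This section fixes notation and collects the identities used later. All characteristic polynomials are real and monic. Such a polynomial is *stable* if its roots have negative real parts, in which case its coefficients are positive.

### A. Vandermonde Basis Functions

**Definition 1** *(Vandermonde Basis [1])* For $q(s)=\sum_k\kappa_{k,q}s^k$ of degree $N$ and $0\le k<N$, let $\nu_{k,q}$ solve $q(\mathrm d/\mathrm dt)\nu=0$ with $\nu^{(j)}(0)=\delta_{jk}$ for $0\le j<N$. Set $\nu_{k,q}=0$ for $k\ge N$. The system is *nonovershooting* if all $\nu_{k,q}$ are nonnegative on $[0,\infty)$.

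The solution of (1) is $x(t)=\sum_k\nu_{k,p}(t)\,x^{(k)}(0)$. The last basis function $h_q:=\nu_{N-1,q}$ is the impulse response of $1/q$. For every $k\ge0$, the Laplace transform of $\nu_{k,q}$ is
$$\hat\nu_{k,q}(s)=\frac1{q(s)}\sum_{j>k}\kappa_{j,q}s^{j-k-1}=\frac1{s^{k+1}}-\frac1{q(s)}\sum_{j\le k}\kappa_{j,q}s^{j-k-1}.\tag{3}$$
Hence $\sum_k\hat\nu_{k,q}(s)z^k=(1-q(z)/q(s))/(s-z)$. Replacing $q$ by $p=(s+c)q$ adds $q(z)/p(s)$ to this expression, so
$$\nu_{k,p}=\nu_{k,q}+\kappa_{k,q}\,h_p\qquad\text{when } p(s)=(s+c)\,q(s).\tag{4}$$

### B. Unit Moves

The unit move of (1) is
$$x(t)=\nu_{0,p}(t)=1-p(0)\int_0^th_p.\tag{5}$$
For stable $p$, it is monotone exactly when $h_p\ge0$. In that case $p(0)h_p$ is a probability density, and $T_\varepsilon$ is its $(1-\varepsilon)$-quantile. With $F_p:=p'/p$, its mean and variance are
$$\mu=F_p(0),\qquad v=-F_p'(0).\tag{6}$$

*Slowing down* by a factor $\theta>0$ means replacing $p(s)$ by $\theta^{-n}p(\theta s)$. This multiplies $T_\varepsilon$ by $\theta$ and divides the peak input by $\theta^n$. It preserves $R$, the signs of the basis functions, and the validity of (2).

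## III. Monotone Companion Motion with Complex Roots

In this section, we turn a condition on the frequency response into positivity of the impulse response.

**Definition 2** *(Low-Pass Polynomials)* A stable polynomial $b$ is *low-pass* if $|b(\mathrm i\omega)|$ is nondecreasing for $\omega\ge0$.

Products of low-pass polynomials are low-pass. In particular, so is every stable polynomial whose roots all have damping ratio at least $1/\sqrt2$.

**Proposition 1** *(Two Real Roots Suffice)* Let $b$ be low-pass, $a>0$, and $c\ge2$ an integer. Let $q(s)=(s+a)^c\,b(s+a)$ have degree $N$.

i) For every $\xi\ge0$, $|b(\xi+\mathrm iy)|$ is nondecreasing in $y\ge0$. Moreover, $F_q'<0$ on $(-a,\infty)$, and $F_q$ maps this interval onto $(0,\infty)$.

ii) $h_q(t)>0$ for all $t>0$.

iii) If $c\ge3$ and $\sigma>-a$ solves $F_q(\sigma)=t$, then
$$h_q(t)\ge\frac{\sigma+a}{7N}\,\frac{e^{\sigma t}}{q(\sigma)}.\tag{7}$$

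*Proof.* See Appendix I-B. ∎

The criterion allows very lightly damped roots. Our main example is the Butterworth polynomial $B_m$, the stable polynomial of degree $m$ with $|B_m(\mathrm i\omega)|^2=1+\omega^{2m}$. Its roots lie on the unit circle, and its coefficients satisfy [16]
$$\kappa_0=1,\qquad \frac{\kappa_{k-1}}{\kappa_k}=\frac{\sin k\gamma}{\cos(k-1)\gamma},\qquad\gamma=\frac\pi{2m}.\tag{8}$$
For $\sigma>0$, Poisson's formula gives
$$\log B_m(\sigma)\ge\frac{2m\sigma}\pi\int_1^\infty\frac{\log w}{\sigma^2+w^2}\,\mathrm dw\ge\frac{2m}\pi\Big(\sigma-\frac{\sigma^3}9\Big),\tag{9}$$
where the second step uses $(\sigma^2+w^2)^{-1}\ge w^{-2}-\sigma^2w^{-4}$.

## IV. Vandermonde Simplexes for Complex Roots

Proposition 1 controls only the impulse response, whereas (2) involves all the basis functions. In this section, we control them by adding a vanishing fraction of further real roots.

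**Definition 3** *(Ordered and Ultra-Log-Concave Polynomials)* For a stable $q$ of degree $N$, let $\rho_{k,q}:=\kappa_{k-1,q}/\kappa_{k,q}$ for $1\le k\le N$. We call $q$ *ordered* if
$$\nu_{k-1,q}(t)\ge\rho_{k,q}\,\nu_{k,q}(t)\qquad\text{for all } t\ge0,\ 1\le k\le N.$$
We call $q$ *ultra-log-concave* if $\rho_{k,q}/k$ is nondecreasing in $k$, that is, if the sequence $q^{(k)}(0)$ is log-concave.

The next statement is the summation-by-parts argument of [1], which does not itself need real roots.

**Proposition 2** *(Simplex Bound from Ordering)* If $q$ is ordered and $a>0$, then $p=(s+a)q$ is nonovershooting, and its trajectories satisfy (2) with this $q$.

*Proof.* The case $k=N$ of the ordering says $h_q\ge0$. So $h_p=h_q*e^{-at}\ge0$. Put $w_k=\kappa_{0,q}\nu_{k,p}/\kappa_{k,q}$. By (4) and (5), we have $1\ge w_0\ge\dots\ge w_{n-1}\ge0$. Set $w_{-1}=1$ and $w_n=0$. Then $x(t)$ is the convex combination of the points in (2) with weights $w_{l-1}(t)-w_l(t)$. ∎

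Ultra-log-concavity is preserved by products, by Walkup's theorem that the binomial convolution of log-concave sequences is log-concave [17]. It is also preserved by a shift $a>0$, because $q^{(k)}(a)=\sum_jq^{(k+j)}(0)a^j/j!$ is a convolution of log-concave sequences. Butterworth polynomials have this property, since (8) gives
$$\frac{\rho_{k+1}}{\rho_k}=1+\frac{\sin2\gamma}{\sin2k\gamma}\ge1+\frac1k.$$

**Proposition 3** *(Ordered Polynomials with Complex Roots)* Let $n\ge10^8$ and
$$a=n^{-1/3},\qquad L=\lceil n^{2/3}\rceil,\qquad m=n-4-17L.\tag{10}$$
Let $b$ be any low-pass, ultra-log-concave polynomial of degree $m$ whose roots have modulus at least one. Then $(s+a)^3(s+1)^{17L}\,b(s+a)$ is ordered.

*Proof.* See Appendix I-C. ∎

The proof separates early and late times. At early times, $\nu_k$ is very close to $t^k/k!$, and the ordering can be read off directly. At late times, the positive terms that the roots at $-1$ contribute through (4) dominate the rest. There are enough roots at $-1$ for the two regimes to cover all times.

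## V. Speed Limits

In this section, we give the lower bounds and then evaluate the construction of Section IV.

### A. Lower Bounds

**Proposition 4** *(Settling Time under Arbitrary Inputs)* Every admissible unit move has $T_{1/2}\ge\frac2\pi n-O(n^{1/3}\log n)$.

*Proof.* Let $Y$ be the Laplace transform of $y=1-x$. Since $y$ starts at rest from zero, $0\le y\le1$ and $|y^{(n)}|\le1$, we have
$$|Y(s)|\le\frac{\min(1,|s|^{-n})}{\operatorname{Re}s}\qquad(\operatorname{Re}s>0).$$
So $B_n(s)Y(s+1/n)$ is bounded and analytic on the closed right half-plane. Its modulus is at most $\sqrt2\,n$ on the imaginary axis, and hence on the whole half-plane.

Put $\sigma=n^{-1/3}+1/n\le2$. Since $y\ge1/2$ after time $T_{1/2}$,
$$\frac{e^{-\sigma T_{1/2}}}{2\sigma}\le Y(\sigma)\le\frac{\sqrt2\,n}{B_n(n^{-1/3})}.$$
By (9), $\sigma T_{1/2}\ge\frac2\pi n^{2/3}-1-\log(6n)$. Dividing by $\sigma$ gives the result. ∎

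The rise-time bound needs no input constraint, and it allows zeros. For a step response $y$, we define $T_\varepsilon$ and $R$ through $x=1-y$.

**Proposition 5** *(Rise Time of Minimum-Phase Systems)* Let $G$ be a real, stable, strictly proper rational function with $n$ poles and $G(0)=1$. Suppose that $G$ has no zeros in the open right half-plane and that its impulse response is nonnegative. Then $R\ge\frac1{40}n^{-2/3}$.

*Proof.* See Appendix I-D. ∎

The condition on zeros cannot be dropped. Let $C_j$ be the Chebyshev polynomial of odd degree $j$, and let $r(w)=C_j(w)/w$. The density proportional to $e^{-t}r(2e^{-t}-1)^2$ has at most $2j-1$ poles. We have $|r(w)|\le1/|w|$ on $[-1,1]$ and $|r(w)|\ge2j/\pi$ for $|w|\le1/j$. So its 10% and 90% quantiles are $\log2+O(1/j)$, and $R=O(1/j)$.

**Proposition 6** *(Limits for Real Roots)* If $p$ has real negative roots, then $R\ge\frac15n^{-1/2}$. If its unit move is also admissible, then $T_{1/2}\ge n-2\sqrt n$.

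*Proof.* Let the roots be $-1/\tau_1,\dots,-1/\tau_n$. Then $\mu=\sum\tau_j$ and $v=\sum\tau_j^2$, so $\mu\le\sqrt{nv}$. The density $p(0)h_p$ is a convolution of exponential densities and is therefore log-concave. A log-concave density with variance $v$ is bounded by $v^{-1/2}$ [18, Appendix B]. Hence $T_{0.1}-T_{0.9}\ge0.8\sqrt v$. Cantelli's inequality gives $T_{0.1}\le\mu+3\sqrt v\le4\sqrt{nv}$, which proves the first claim.

Admissibility gives $p(0)=|u(0)|\le1$, that is, $\prod\tau_j\ge1$. Since $\log(1+\sigma\tau)$ is convex and increasing in $\log\tau$, it follows that $\prod(1+\sigma\tau_j)\ge(1+\sigma)^n$ for $\sigma>0$. Therefore
$$\tfrac12e^{-\sigma T_{1/2}}\le p(0)/p(\sigma)\le(1+\sigma)^{-n}.$$
Take $\sigma=n^{-1/2}$ and use $\log(1+\sigma)\ge\sigma-\sigma^2/2$. ∎

### B. A Controller That Attains the Limits

**Lemma 1** *(Peak Input)* Let $p$ be stable of degree $n$, with roots of modulus at most $2$, and suppose that $|p(\mathrm i\omega)|\ge\max(1,|\omega|^n)$ for all real $\omega$. Then its unit move has $|u(t)|\le3n\,p(0)$.

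*Proof.* By (5),
$$u(t)=-\frac{p(0)}{2\pi\mathrm i}\oint\frac{s^{n-1}e^{st}}{p(s)}\,\mathrm ds,$$
where the contour bounds the left half-disc of radius $4n$. The integrand has modulus at most $1$ on the diameter. On the arc, its modulus is at most $\frac1{4n}(1-\frac1{2n})^{-n}\le\frac1{2n}$. So $|u|\le p(0)(8n+2\pi)/(2\pi)\le3n\,p(0)$. ∎

For example, $(s+1)^n$ slowed down by $(3n)^{1/n}$ has an admissible unit move. By (6), it has $T_\varepsilon=n+O(\sqrt n)$ and $R=O(n^{-1/2})$. So the leading term and the exponent in Proposition 6 are sharp.

**Proposition 7** *(Shifted Butterworth Control)* For $n\ge10^8$ and the parameters in (10), let
$$p(s)=(s+a)^4\,(s+1)^{17L}\,B_m(s+a).\tag{11}$$
After slowing down by $\theta=(3n)^{1/n}(1+a)$, its unit move is admissible and monotone. It has $T_\varepsilon=\frac2\pi n+O(n^{2/3})$ for each fixed $\varepsilon\in(0,1)$, and $R=O(n^{-2/3})$.

*Proof.* The polynomial $(s+1-a)^{17L}B_m(s)$ is low-pass, so the move is monotone by Proposition 1. Part i) of that proposition and (9) give $|p(\mathrm i\omega)|\ge p(0)=a^4B_m(a)\ge1$. Stability gives $|B_m(a+\mathrm i\omega)|\ge|B_m(\mathrm i\omega)|$, so $|p(\mathrm i\omega)|\ge|\omega|^n$. By Lemma 1, the peak input is at most $3n(1+a)^m\le\theta^n$. Hence the slowed move is admissible.

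Write $F=F_{B_m}$. By (8), $F(0)=1/\sin\gamma=\frac2\pi m+O(1)$ and $F'(0)=2\kappa_2-\kappa_1^2=0$. The roots of $B_m$ are at distance at least one from $[0,\infty)$, so $|F''|\le2m$ there. Before slowing down, (6) therefore gives
$$\mu=\frac4a+17L+F(a)=\frac2\pi n+O(n^{2/3}),\qquad v=\frac4{a^2}+17L-F'(a)=O(n^{2/3}).$$
By Chebyshev's inequality, each fixed quantile is $\mu+O(n^{1/3})$. The claims follow because $\theta=1+O(n^{-1/3})$. ∎

## VI. Conclusion

We have determined the high-order speed limits of nonovershooting companion systems. The least settling time of an admissible unit move is asymptotically $2n/\pi$, and the least relative rise time is of order $n^{-2/3}$. Real roots miss the first limit by a factor $\pi/2$ and the second by a factor of order $n^{1/6}$. A shifted Butterworth controller with a vanishing fraction of real roots meets both limits and keeps its Vandermonde simplex.

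The positivity criterion holds in every order, but our proof of the simplex bound needs very large $n$. It remains open whether a bounded number of added real roots can replace the $17L$ roots in Proposition 3, which could bring that result to practical orders. The second-order term of the settling time and the best constant in the rise-time law are also open.

## Appendix I: Proofs

### A. Proof of Theorem 1

Since $T_\varepsilon\ge T_{1/2}$, part i) follows from Proposition 4 and from Proposition 5 with $G=p(0)/p$. Part ii) follows from Proposition 6.

For part iii), take the system of Proposition 7. The rightmost root of (11) is $-a$. The quotient $p/(s+a)$ is ordered, by Proposition 3 with $b=B_m$. Proposition 2 then gives nonnegative basis functions and (2). Both properties are preserved by slowing down. ∎

### B. Proof of Proposition 1

Shifting $s$ multiplies the impulse response by an exponential. So it suffices to prove the statements with $a=0$, that is, for $q=s^cb$. Write $F=F_q=c/s+b'/b$.

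*Part i).* The function $-\operatorname{Im}(b'/b)=\partial_y\log|b(\xi+\mathrm iy)|$ is harmonic in the first quadrant and continuous on its closure. It vanishes on the real axis and at infinity, and it is nonnegative on the imaginary axis. By the maximum principle, it is nonnegative throughout. This proves the first claim and gives
$$\operatorname{Im}F(\xi+\mathrm iy)\le-\frac{cy}{\xi^2+y^2}<0\qquad(\xi\ge0,\ y>0).\tag{12}$$
Dividing by $y$ and letting $y\to0$ gives $F'(\xi)\le-c/\xi^2$ for $\xi>0$. Also $F(0^+)=\infty$ and $F(\infty)=0$.

*Part ii).* Fix $t>0$. Let $F(\sigma)=t$ and $f(s)=e^{st}/q(s)$. Then $\sigma$ minimizes $f$ on $(0,\infty)$. We follow the path of steepest descent of $f$ from $\sigma$ until it meets the imaginary axis.

Take the continuous branch of $\arg q$ that vanishes on the positive real axis. Since $b$ is stable, $c\pi/2\le\arg q(\mathrm iy)\le N\pi/2$ for $y>0$. So there is a smallest $y_0>0$ with $\arg q(\mathrm iy_0)=ty_0$, and $ty_0\ge c\pi/2$.

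By (12), for each $y>0$ the function $\xi\mapsto\arg q(\xi+\mathrm iy)$ has negative derivative on $[0,\infty)$, and it tends to zero at infinity. Thus for $0<y\le y_0$ there is a unique $\xi(y)\ge0$ with
$$\arg q(\xi(y)+\mathrm iy)=ty.$$
The function $\xi(y)$ is smooth, and $\xi(y_0)=0$. It extends smoothly to $\xi(0)=\sigma$, by the implicit function theorem applied to $y^{-1}\arg q(\xi+\mathrm iy)$, which equals $F(\xi)$ at $y=0$.

Along this path, $g(y):=f(\xi(y)+\mathrm iy)$ is real and positive. For $y>0$, write $t-F=\alpha+\mathrm i\beta$ on the path, where $\beta>0$ by (12). The derivative $(\log g)'=(\alpha+\mathrm i\beta)(\xi'+\mathrm i)$ is real. So $\xi'=-\alpha/\beta$ and
$$(\log g)'=-(\alpha^2+\beta^2)/\beta<0.$$

Deform the upper half of the Laplace inversion contour to this path followed by the ray $[\mathrm iy_0,\mathrm i\infty)$, and deform the lower half symmetrically. No pole is crossed, and $f=O(|s|^{-2})$ in vertical strips. We obtain
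$$\pi h_q(t)=\int_0^{y_0}g(y)\,\mathrm dy+\int_{y_0}^\infty\operatorname{Re}f(\mathrm iy)\,\mathrm dy.\tag{13}$$
The first integral exceeds $y_0g(y_0)$. Since $b$ is low-pass, $|f(\mathrm iy)|\le g(y_0)(y_0/y)^c$ for $y\ge y_0$. So the second integral has modulus at most $y_0g(y_0)/(c-1)$. This proves $h_q(t)>0$.

*Part iii).* For $c\ge3$, the same estimates give $\pi h_q(t)\ge\frac12\int_0^{y_0}g$. The coefficients of $q$ are nonnegative, so $|q(\xi+\mathrm iy)|\le q(\xi+y)$. Hence
$$g(y)\ge e^{-ty}f(\xi(y)+y)\ge e^{-ty}f(\sigma).$$
It follows that $h_q(t)\ge(1-e^{-3\pi/2})f(\sigma)/(2\pi t)\ge f(\sigma)/(7t)$. Finally, $t=F(\sigma)\le N/\sigma$. ∎

### C. Proof of Proposition 3

We first estimate the basis functions.

**Lemma 2** *(Early and Late Estimates)* Let $q$ be as in Proposition 1, with $c=3$. For $k\ge0$, $t>0$, $r>0$ and $\sigma>-a$, put
$$E_k=\frac{\sigma+a}{r^{k+1}}\,\frac{q(r)}{q(\sigma)}\,e^{\sigma t}.$$
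If $\sigma\ge r$, then $|\nu_{k,q}(t)-t^k/k!|\le E_k$. If $\sigma<r$, then $|\nu_{k,q}(t)|\le2E_k$.

*Proof.* By Proposition 1 i),
$$\int_{\mathbb R}\frac{\mathrm dy}{|q(\sigma+\mathrm iy)|}\le\frac1{q(\sigma)}\int_{\mathbb R}\Big(1+\frac{y^2}{(\sigma+a)^2}\Big)^{-3/2}\mathrm dy=\frac{2(\sigma+a)}{q(\sigma)}.$$
Invert (3) along $\operatorname{Re}s=\sigma$. Use its first form where $|s|<r$ and its second form where $|s|\ge r$. In both cases the sum over $j$ has modulus at most $q(r)/r^{k+1}$. So the terms containing $1/q$ contribute at most $E_k/\pi$.

What remains is the inversion integral of $e^{st}s^{-k-1}$ over the part of the line where $|s|\ge r$. If $\sigma\ge r$, this equals $t^k/k!$.

If $\sigma<r$, Cauchy's theorem and Jordan's lemma move this integral to the possibly empty arc $\{|s|=r,\ \operatorname{Re}s\le\sigma\}$. Its modulus is then at most $e^{\sigma t}r^{-k}$. This is at most $E_k$, because $q(\sigma)/q(r)\le(\sigma+a)/(r+a)$. ∎

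**Step 1: Setup.** Let $M=17L$ and
$$q_l(s)=(s+a)^3(s+1)^l\,b(s+a),\qquad 0\le l\le M.$$
We replace the subscript $q_l$ by $l$ throughout. Each $q_l$ has degree less than $n$ and is ultra-log-concave. Proposition 1 and Lemma 2 apply to it, because $(s+1-a)^lb(s)$ is low-pass.

We have $F_{l+1}(\sigma)=F_l(\sigma)+1/(1+\sigma)$ and $na\le L$. We will also use
$$F_l(0)\le2n,\qquad (1+z)F_l(z)\le3n\quad(z\ge0),\tag{14}$$
$$0<-F_l'(\sigma)\le\frac{2n}{(1+\sigma)^2}\quad(\sigma\ge-a/2).\tag{15}$$
To verify these, let $\sigma\ge-a/2$. Each root $\lambda$ of $b$ satisfies
$$|\sigma+a-\lambda|^2\ge(\sigma+a)^2+1\ge(1+\sigma)^2/2.$$
Thus $F_l(0)\le3/a+l+m\le2n$. Together with $zF_l(z)\le n$ and the monotonicity of $F_l$, this gives (14). Since $(1+\sigma)/(\sigma+a)\le2/a$, we also get $-(1+\sigma)^2F_l'(\sigma)\le12/a^2+l+2m\le2n$.

Next, let $l<M$ and $1\le k\le\deg q_l$, and set $\rho_{0,l}=0$. Ultra-log-concavity gives $\rho_{k-1,l}\le(1-1/k)\rho_{k,l}$ and $k/\rho_{k,l}\le1/\rho_{1,l}=F_l(0)\le2n$. Therefore
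$$\frac{\rho_{k,l+1}}{\rho_{k,l}}=\frac{1+\rho_{k-1,l}}{1+\rho_{k,l}}\le1-\frac1{k/\rho_{k,l}+k}\le1-\frac1{3n}.\tag{16}$$

For $z>0$, let $J_{l,z}$ be the random integer that equals $j$ with probability $\kappa_{j,l}z^j/q_l(z)$. Its mean is $zF_l(z)$, and its variance is $zF_l(z)+z^2F_l'(z)\le zF_l(z)$. The ratio of its probabilities at $j$ and $j-1$ is $z/\rho_{j,l}$, which decreases in $j$.

**Step 2: A coefficient estimate.** We claim that for $z>0$ and integers $k\ge1$,
$$k\le zF_{2L}(z)\quad\Longrightarrow\quad\rho_{k,16L}\le z.\tag{17}$$

First let $z\ge a$. Here we assume only $k\le zF_{5L}(z)$. Put $J=J_{16L,z}$, $w=z/(1+z)\ge a/2$, and $\Delta=\mathbb EJ-k\ge11Lw$. By (14), $\operatorname{Var}J\le3nw$. Hence
$$\Delta^2\ge121L^2w^2\ge60nw>18\operatorname{Var}J.$$
By Chebyshev's inequality, the integers $j$ with $|j-\mathbb EJ|<\Delta/3$ carry probability greater than $1/2$. Shifting this set down by $\lceil2\Delta/3\rceil$ gives a disjoint set of integers, all larger than $k-1$. If $\rho_{k,16L}>z$, the probabilities of $J$ are nonincreasing from $k-1$ onward. The shifted set would then also carry probability greater than $1/2$, which is impossible.

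Now let $z<a$. By (15), $F_{2L}(z)\le F_{2L}(0)\le F_{4L}(a)$. Put $k_0=\lceil aF_{4L}(a)\rceil$. Then $k\le k_0\le aF_{5L}(a)$, since $aL/(1+a)\ge1$. The first case gives $\rho_{k_0,16L}\le a$. By ultra-log-concavity,
$$\rho_{k,16L}\le\frac{ka}{k_0}\le\frac k{F_{4L}(a)}\le z.$$
This proves (17).

For the rest of the proof, fix $t>0$ and $1\le k\le n-1$, and put
$$z=k/t,\qquad\rho=\rho_{k,M},\qquad D=\nu_{k-1,M}(t)-\rho\,\nu_{k,M}(t).$$
We must show $D\ge0$. The case $t=0$ then follows by continuity.

**Step 3: Early times, $t\le F_{2L}(z)$.** By (17) and (16), $\rho\le(1-\frac1{3n})z$. By (14), $z\ge1/(2n)$.

Let $\sigma=z+a(1+z)$, so that $(\sigma+a)/z\le6n$. On $[z,\sigma]$, (15) gives
$$F_M-t\ge\frac{15L-2na}{1+z}\ge\frac{13L}{1+z}.$$
Integrating, and using $zt=k$ and $aL\ge n^{1/3}$, we get
$$\frac{q_M(z)}{q_M(\sigma)}\,e^{\sigma t}\le e^{k-13n^{1/3}}.$$
Lemma 2 for $q_M$, with $r=z$, now yields
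$$D\ge\frac{t^{k-1}}{(k-1)!}\Big(1-\frac\rho z\Big)-12n\,z^{1-k}e^{k-13n^{1/3}}.$$
By Stirling's bound, $t^{k-1}/(k-1)!=z^{1-k}k^k/k!\ge z^{1-k}e^k/(3n)$. Therefore
$$D\ge z^{1-k}e^k\Big(\frac1{9n^2}-12n\,e^{-13n^{1/3}}\Big)>0.$$

**Step 4: Late times, $t>F_{2L}(z)$.** Iterating (4) gives
$$D=\big(\nu_{k-1,0}(t)-\rho\,\nu_{k,0}(t)\big)+\sum_{l=0}^{M-1}(\kappa_{k-1,l}-\rho\,\kappa_{k,l})\,h_{l+1}(t).\tag{18}$$
Each coefficient in the sum is at least $\kappa_{k-1,l}/(3n)$. This follows from (16) if $k\le\deg q_l$, and from $\kappa_{k,l}=0$ otherwise. By Proposition 1, every term of the sum is nonnegative.

If $k>\deg q_0$, the first bracket vanishes and we are done. Otherwise, we show that the single term $l=L-1$ dominates that bracket.

Let $r=\max(z,\rho_{k,L-1})$. Then $r\ge\rho$ and $r\ge1/(2n)$. We claim that
$$\kappa_{k-1,L-1}\,r^{k-1}\ge\frac{q_{L-1}(r)}{3n^2}.\tag{19}$$
Put $J=J_{L-1,r}$. If $r=\rho_{k,L-1}$, then $k-1$ is a most likely value of $J$, and (19) follows. Otherwise $r=z$, and the probabilities of $J$ increase up to $k$. Markov's inequality and (14) give
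$$\mathbb P(J\ge k)\le\frac{F_{L-1}(z)}t\le\frac{F_{L-1}(z)}{F_{2L}(z)}\le1-\frac1{3n}.$$
So $\mathbb P(J=k-1)\ge1/(3nk)$, which again gives (19).

Let $\sigma>-a$ solve $F_L(\sigma)=t$. Then $F_L(\sigma)-F_L(z)>L/(1+z)$, so $\sigma<z\le r$. Moreover,
$$\frac{1+r}{1+\sigma}\ge\frac{1+z}{1+\sigma}\ge1+\frac a2.\tag{20}$$
This is immediate if $\sigma<-a/2$. Otherwise, integrating (15) gives $2n\big(\frac1{1+\sigma}-\frac1{1+z}\big)\ge\frac L{1+z}$, which implies (20).

Put $E=(\sigma+a)\,r^{-k}e^{\sigma t}q_0(r)/q_0(\sigma)$. By Lemma 2 and $\rho\le r$, the first bracket in (18) has modulus at most $4E$. By (7), (19) and (20), the term $l=L-1$ is at least
$$\frac1{3n}\cdot\frac{q_{L-1}(r)}{3n^2r^{k-1}}\cdot\frac{\sigma+a}{7n}\,\frac{e^{\sigma t}}{q_L(\sigma)}=\frac E{63n^4}\,\frac r{1+r}\Big(\frac{1+r}{1+\sigma}\Big)^L\ge\frac{e^{n^{1/3}/3}}{189n^5}\,E.$$
For $n\ge10^8$, this exceeds $4E$. Hence $D>0$. ∎

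### D. Proof of Proposition 5

Rescale time so that $T_{0.1}-T_{0.9}=1/2$, and let $\tau$ be the midpoint of these two times. The impulse response is a probability density with mass $0.8$ within distance $1/4$ of $\tau$. Hence $|G(\mathrm i\omega)|\le1$ for all $\omega$, and
$$|G(\mathrm i\omega)e^{\mathrm i\omega\tau}-0.8|\le0.4\qquad(0\le\omega\le1).$$
Let $\Lambda=-\log G$ with $\Lambda(0)=0$, and write $\Lambda(\mathrm i\omega)=A(\omega)+\mathrm i\Theta(\omega)$. Then $A\ge0$ everywhere. On $[0,1]$, we have $A\le1$ and $|\Theta(\omega)-\tau\omega|\le1$.

Since $G$ has no zeros in the open right half-plane, the gain–phase relations [14] apply:
$$\Lambda(\sigma)=\frac{2\sigma}\pi\int_0^\infty\frac{A(w)}{w^2+\sigma^2}\,\mathrm dw,\qquad\Theta(\omega)=\frac{2\omega}\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{A(w)}{w^2-\omega^2}\,\mathrm dw.\tag{21}$$
The part of $\Theta$ that comes from $w\le1$ is, up to sign, the Hilbert transform of the even function $A\mathbf 1_{[-1,1]}$. Its $L^2(0,1)$ norm is therefore at most $1$. For $0\le\omega<1$, the part that comes from $w>1$ is $\sum_{j\ge0}m_j\omega^{2j+1}$, where
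$$m_j=\frac2\pi\int_1^\infty\frac{A(w)}{w^{2j+2}}\,\mathrm dw\ge0.$$
Consequently, the function
$$\psi(\omega)=(m_0-\tau)\,\omega+\sum_{j\ge1}m_j\omega^{2j+1}$$
has $L^2(0,1)$ norm at most $2$.

We test $\psi$ against $5\omega^3-3\omega$ and $5\omega-7\omega^3$, whose norms are $2/\sqrt7$ and $2/\sqrt3$. Their inner products with $\omega^{2j+1}$ are, respectively,
$$\frac{4j}{(2j+3)(2j+5)}\qquad\text{and}\qquad\frac{4(1-j)}{(2j+3)(2j+5)}.$$
The series has nonnegative terms and an integrable sum, so it can be integrated term by term. The signs of these inner products and the Cauchy–Schwarz inequality give
$$\frac4{35}\,m_1\le\frac4{\sqrt7},\qquad\frac4{15}(m_0-\tau)\ge-\frac4{\sqrt3}.$$
Thus $m_1\le14$ and $m_0\ge\tau-9$.

For $\sigma>0$, each pole of $G$ contributes at most $1$ to the real part of $\sigma\Lambda'(\sigma)$, and each zero contributes at most $0$. Differentiating (21), we obtain
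$$n\ge\sigma\Lambda'(\sigma)=\frac{2\sigma}\pi\int_0^\infty A(w)\,\frac{w^2-\sigma^2}{(w^2+\sigma^2)^2}\,\mathrm dw\ge-1+\sigma m_0-3\sigma^3m_1.$$
In the last step, we bounded the kernel below by $-(w^2+\sigma^2)^{-1}$ for $w\le1$, and by $w^{-2}-3\sigma^2w^{-4}$ for $w>1$.

Therefore $\tau\le9+(n+1)/\sigma+42\sigma^2$. Taking $\sigma=n^{1/3}/4$ gives $T_{0.1}=\tau+\frac14\le20n^{2/3}$. Hence $R=1/(2T_{0.1})\ge\frac1{40}n^{-2/3}$. ∎
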